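# Coefficient convergence of the data-driven tight frame iteration for every image and all but countably many thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-driven tight frame scheme of Cai, Ji, Shen and Ye alternates hard thresholding with a singular value decomposition (SVD). Bao, Ji and Shen proved sub-sequence convergence, reported that the coefficient sequence does not converge in experiments, and obtained sequence convergence by adding two proximal terms. We study the unmodified scheme in exact arithmetic. For any fixed image, initial filters and SVD routine, and for all but countably many thresholds, the support is identified in finitely many steps and the whole coefficient sequence converges with finite length. No rank, margin or genericity condition is placed on the image. The filters also converge under a rank condition, or when a slowly vanishing proximal term is added to the filter update alone. For almost every image, with patches that do not wrap around the boundary, one finite exceptional set of thresholds serves all initializations and SVD choices.

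*Keywords:* Tight frame, hard thresholding, alternating minimization, support identification

## 1. Introduction

A tight frame adapted to an image often approximates it more sparsely than a fixed system does. Cai et al. [2] learn such a frame from the matrix $Y$ of image patches by solving

$$\min_{C,D}\ \|C-D^\top Y\|_F^2+\lambda^2\|C\|_0\quad\text{s.t.}\quad D^\top D=I. \tag{1}$$

Their method, Algorithm 1 below, minimizes alternately over the filters $D$ and the coefficients $C$.

Bao, Ji and Shen [1] proved that its cluster points are stationary. They observed numerically that the increments of $C_k$ do not vanish, which is a concern when the coefficients are the desired output. They therefore added proximal terms to both updates, with weights bounded away from zero, and proved that the modified method converges.

The original method is harder to analyze for two reasons. A coefficient close to the threshold can jump by $\lambda$ while the objective hardly changes, and the filter update is discontinuous where $YC^\top$ is singular. Neither difficulty can be dismissed by taking $Y$ generic, because matrices of overlapping patches lie in a proper linear subspace.

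This paper proves the following.

- **Every image (Theorem 3.6).** Fix $Y$, the initial filters and the SVD routine. For $\lambda$ outside a countable set that is closed in $(0,\infty)$, the support of $C_k$ is eventually constant, and $C_k$ converges with finite length at a polynomial rate. The whole sequence of iterates is locally constant in $\lambda$. The result extends to every compact semi-algebraic family of filter banks, provided the sub-problems are solved exactly.
- **Filters (Theorem 4.1).** For these thresholds, $(C_k,D_k)$ converges to a stationary point if the limit of $YC_k^\top$ is invertible. No rank condition is needed if the filter update carries a proximal weight of order $1/\log k$.
- **Almost every image (Theorem 4.3).** For patches without wrap-around and all but finitely many $\lambda$, the coefficients and the synthesized image converge along every run.

Thus, outside the exceptional set, increments that fail to decay as in [1] can only be a transient. Section 5 shows that some exceptional thresholds are unavoidable when ties may be broken arbitrarily, as they may in [1].

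## 2. Review of the construction scheme and related works

### 2.1. The model

Let $Y=[y_1,\dots,y_N]\in\mathbb R^{n\times N}$ be arbitrary, let $\mathcal X\subset\mathbb R^{n\times r}$ be non-empty, compact and semi-algebraic, and let $\lambda>0$. Write $\|\cdot\|$ for the Frobenius norm and put

$$Q(C,D)=\|C-D^\top Y\|^2,\qquad L(C,D)=Q(C,D)+\lambda^2\|C\|_0+I_{\mathcal X}(D),$$

where $I_{\mathcal X}$ is $0$ on $\mathcal X$ and $+\infty$ elsewhere.

Problem (1) for $m\times m$ filters is the case $r=n=m^2$, $\mathcal X=O(n)$. The general tight frame model [1, (4)], with filters of a fixed size, is also included: its constraint is polynomial and forces $\|D\|=1$.

For a set $S$ of matrix positions, $V_S$ is the space of matrices vanishing outside $S$, and $P_S$ is the orthogonal projection onto it. The minimizers of $\|C-X\|^2+\lambda^2\|C\|_0$ form the set

$$T_\lambda(X)=\big\{P_SX:\ \{\nu:|X(\nu)|>\lambda\}\subset S\subset\{\nu:|X(\nu)|\ge\lambda\}\big\}.$$

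### 2.2. The iteration

Starting from $D_0\in\mathcal X$, a *run* is a sequence satisfying

$$\begin{aligned}
&C_k\in T_\lambda(X_k),\qquad X_k:=D_k^\top Y,\\
&D_{k+1}\in\operatorname*{arg\,min}_{D\in\mathcal X}\ Q(C_k,D)+\alpha_k\|D-D_k\|^2,
\end{aligned}\tag{2}$$

where $0\le\alpha_k\le b$ for a fixed $b$. There is never a proximal term on $C$. An arbitrarily prescribed $C_0$, as in [1], is covered by starting the count at $D_1$.

**Algorithm 1** ([2]) is the case $\mathcal X=O(n)$, $\alpha_k=0$:

1. take $C_k\in T_\lambda(D_k^\top Y)$;
2. compute an SVD $YC_k^\top=U_k\Sigma_kV_k^\top$ and set $D_{k+1}=U_kV_k^\top$.

We recall that the minimizers of $Q(C,\cdot)$ on $O(n)$ are the orthogonal polar factors of $M=YC^\top$. These are the matrices $D\in O(n)$ with

$$M=DH,\qquad H=(M^\top M)^{1/2}. \tag{3}$$

A *selection rule* assigns to each finite history $(D_0,C_0,\dots,D_k,C_k)$ a weight $\alpha_k\in[0,b]$ and a minimizer $D_{k+1}$ in (2). It needs no regularity, but the same rule is used for all $\lambda$. Every deterministic SVD routine defines such a rule for Algorithm 1.

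### 2.3. Related works

The sequence convergence result of [1] rests on [3] and needs both proximal terms. For related transform learning models, Ravishankar and Bresler [8] prove convergence to a set of solutions. Recovery results for unmodified alternating schemes [9,10] assume a generative model and a suitable initialization.

Zhu and Li [11] prove sequence convergence of alternating projections under a three-point property and a local contraction property. For threshold-and-polar iterations in sparse PCA, Shams Solari [12] proves convergence with a safeguard or a full-rank assumption, and support identification under an assumed threshold margin. In this paper the margin is a conclusion.

Lemma 3.2 follows the standard Łojasiewicz argument [4], with a partial decrease estimate as in [11]. The new step is the counting argument in Theorem 3.6, which compares the penalized iteration with iterations of fixed cardinality. For global minimizers of $\ell_0$ least squares, a comparison between the penalized and constrained problems appears in [13].

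## 3. Sequence convergence property of the coefficients

Let $\partial$ denote the Fréchet subdifferential. As in [1], a point $z$ is *stationary* for $F$ if $0\in\partial F(z)$. We use two known facts.

**Proposition 3.1** (See [5,6]). *Let $F$ be semi-algebraic, with a closed domain on which it is continuous.*

1. *$F$ takes finitely many values at its stationary points.*
2. *For compact $K\subset\operatorname{dom}F$ and $v\in\mathbb R$, there are $c,\varepsilon>0$ and $\theta\in(\frac12,1)$ such that $|F(z)-v|^\theta\le c\|w\|$ whenever $z\in K$, $|F(z)-v|<\varepsilon$ and $w\in\partial F(z)$.*

Part 1 is the definable Morse–Sard theorem of [6]. Part 2 follows from the local Łojasiewicz inequality of [5] by covering $K\cap\{F=v\}$ with finitely many neighborhoods and enlarging the exponent.

We apply these facts to the finitely many functions

$$F_S(C,D)=Q(C,D)+I_{V_S}(C)+I_{\mathcal X}(D),$$

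none of which depends on $\lambda$.

For a run, write $S_k=\operatorname{supp}C_k$, $L_k=L(C_k,D_k)$ and $\Delta_k=L_k-L_{k+1}$. The filter update gives

$$L_k-L(C_k,D_{k+1})\ge\alpha_k\|D_{k+1}-D_k\|^2. \tag{4}$$

Comparing the two objectives entry by entry gives

$$L(C_k,D_{k+1})-L_{k+1}=\|P_{S_k}(X_{k+1}-X_k)\|^2+\sum_{\nu\in S_k\triangle S_{k+1}}|X_{k+1}(\nu)^2-\lambda^2|. \tag{5}$$

The left sides of (4) and (5) add up to $\Delta_k$. Hence $L_k$ decreases to a limit $L_*\ge0$. The run is bounded because $\mathcal X$ is compact and $\|C_k\|\le\|X_k\|$.

**Lemma 3.2.** *For every $\lambda>0$ and every run, there is $\gamma>0$ with $\sum_{l\ge k}\sqrt{\Delta_l}=O(k^{-\gamma})$.*

**Proof.** Put $e_k=L_k-L_*$. We may assume that all $e_k$ are positive, since otherwise $\Delta_k$ is eventually zero. The optimality of $D_{k+1}$ gives

$$w_k:=\big(2P_{S_k}(X_k-X_{k+1}),\ 2\alpha_k(D_k-D_{k+1})\big)\in\partial F_{S_k}(C_k,D_{k+1}).$$

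By (4) and (5), $\|w_k\|^2\le4\max(1,b)\Delta_k$ and

$$e_{k+1}\le F_{S_k}(C_k,D_{k+1})-(L_*-\lambda^2|S_k|)\le e_k.$$

Apply Proposition 3.1(2) to each $F_S$ with $v=L_*-\lambda^2|S|$. This gives a common $\theta\in(\frac12,1)$ and $c>0$ such that $e_{k+1}^{2\theta}\le c\Delta_k$ for large $k$.

If $e_{k+1}\ge e_k/2$, then $\Delta_k\ge c^{-1}4^{-\theta}e_k^{2\theta}$. Otherwise $\Delta_k\ge e_k/2\ge e_k^{2\theta}/2$, once $e_k\le1$. So $\Delta_k\ge c_1e_k^{2\theta}$ for some $c_1>0$ and all large $k$.

The concavity of $t^{1-\theta}$ and the convexity of $t^{1-2\theta}$ now yield

$$\sqrt{\Delta_k}\le\frac{\Delta_k}{\sqrt{c_1}\,e_k^\theta}\le\frac{e_k^{1-\theta}-e_{k+1}^{1-\theta}}{\sqrt{c_1}(1-\theta)},\qquad e_{k+1}^{1-2\theta}-e_k^{1-2\theta}\ge(2\theta-1)c_1.$$

Summing both inequalities proves the claim with $\gamma=(1-\theta)/(2\theta-1)$. □

The next lemma shows that coefficients can diverge in only one way.

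**Lemma 3.3.** *Consider any $\lambda>0$ and any run. If $S_k$ is eventually constant, then $C_k$ has a limit $C_*$, and*

$$\sum_k\|C_{k+1}-C_k\|<\infty,\qquad\|C_k-C_*\|=O(k^{-\gamma})\quad\text{for some }\gamma>0. \tag{6}$$

*In all cases, each entry of $C_k$ either converges or has all its cluster values in $\{0,\lambda,-\lambda\}$.*

**Proof.** If $S_{k+1}=S_k$, then (5) gives $\|C_{k+1}-C_k\|\le\sqrt{\Delta_k}$. So (6) follows from Lemma 3.2.

For the last claim, fix $\nu$ and put $u_k^\pm=\max(\pm X_k(\nu)-\lambda,0)$. If $u_{k+1}^\pm<u_k^\pm$, then $\nu\in S_k$, so the decrease is at most $\sqrt{\Delta_k}$. A bounded sequence with summable decreases converges.

If one of the two limits is positive, then $C_k(\nu)$ converges. If both are zero, then $\limsup|X_k(\nu)|\le\lambda$, while every non-zero $C_k(\nu)$ has modulus at least $\lambda$. □

The following is the sub-sequence result of [1], in the form needed here.

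**Lemma 3.4.** *Let $\bar Z=(\bar C,\bar D)$ be a cluster point of a run, and let $S=\operatorname{supp}\bar C$. Then $L(\bar Z)=L_*$, $\bar C\in T_\lambda(\bar D^\top Y)$, and $\bar Z$ is stationary for both $L$ and $F_S$. If $\alpha_k\to0$, then $\bar D$ minimizes $L(\bar C,\cdot)$.*

**Proof.** Non-zero coefficients have modulus at least $\lambda$. Hence $S_k=S$ eventually along any sub-sequence tending to $\bar Z$, which gives the first two claims.

For $D\in\mathcal X$ we have $L_*\le L(C_k,D_{k+1})\le L(C_k,D)+\alpha_k\|D-D_k\|^2$. Therefore

$$L(\bar Z)\le L(\bar C,D)+(\limsup\alpha_k)\|D-\bar D\|^2,$$

which proves the last claim. Combine this inequality with $L(C,\bar D)\ge L(\bar Z)$ and the identity

$$L(C,D)=L(C,\bar D)+L(\bar C,D)-L(\bar Z)-2\langle C-\bar C,(D-\bar D)^\top Y\rangle.$$

We obtain $L(Z)\ge L(\bar Z)-c\|Z-\bar Z\|^2$ for some $c$ and all $Z$, so $0\in\partial L(\bar Z)$. Since $F_S+\lambda^2|S|\ge L$ with equality at $\bar Z$, also $0\in\partial F_S(\bar Z)$. □

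**Lemma 3.5.** *There is a finite set $\Lambda_0$, depending only on $Y$ and $\mathcal X$, such that $|S_k|$ is eventually constant along every run with $\lambda\notin\Lambda_0$.*

**Proof.** Let $\mathcal V$ be the finite set of stationary values of all the functions $F_S$, and put

$$\Lambda_0=\{\lambda>0:\ q\lambda^2=v-v'\text{ for some }v,v'\in\mathcal V,\ q\in\{1,\dots,rN\}\}.$$

A support $S$ that occurs infinitely often is the support of a cluster point. By Lemma 3.4, $L_*-\lambda^2|S|\in\mathcal V$. Two such supports of different sizes would force $\lambda\in\Lambda_0$. □

Lemma 3.5 still allows entries to be exchanged forever. However, once the size of the support is fixed, the iteration just keeps a fixed number of largest entries, and this operation does not involve $\lambda$. This observation leads to the main result.

**Theorem 3.6.** *Fix $Y$, $\mathcal X$, $D_0$ and a selection rule. There is an at most countable set $\Lambda$, closed in $(0,\infty)$, such that for each $\lambda\notin\Lambda$ the run is unique and has the following properties.*

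1. *The margin $\delta=\inf_{k,\nu}\big||X_k(\nu)|-\lambda\big|$ is positive. Every $\lambda'>0$ with $|\lambda'-\lambda|<\delta$ produces the same run.*
2. *We have $\sum_k|S_k\triangle S_{k+1}|\le L_0/(\lambda\delta)$. In particular, the support is eventually constant.*
3. *The whole sequence $C_k$ converges to a limit $C_*$, and (6) holds.*
4. *For every cluster point $\bar D$ of $D_k$, the pair $(C_*,\bar D)$ is stationary for $L$, and $C_*$ is the unique minimizer of $L(\cdot,\bar D)$.*

**Proof.** *Step 1: countably many comparison sequences.* For each finite list $w=(R_0,\dots,R_K)$ of sets of positions, define

$$D_0^w=D_0,\qquad X_k^w=(D_k^w)^\top Y,\qquad C_k^w=P_{R_k}X_k^w,$$

with $D_{k+1}^w$ given by the selection rule. For $k>K$, let $R_k$ consist of the positions of the $|R_K|$ entries of $X_k^w$ of largest modulus. Ties are resolved by a fixed ordering of the positions. No threshold enters this construction.

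Put

$$p^w=\inf_{k\ge0,\ \nu\in R_k}|X_k^w(\nu)|,\qquad q^w=\sup_{k\ge0,\ \nu\notin R_k}|X_k^w(\nu)|,$$

with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. Let $\Lambda_1$ consist of $\Lambda_0$ together with all the numbers $p^w$, $q^w$ and $|X_k^w(\nu)|$. There are countably many lists, so $\Lambda_1$ is countable.

*Step 2: outside $\Lambda_1$, every run is a comparison sequence.* Take $\lambda\notin\Lambda_1$ and a run from $D_0$ that follows the rule. For every $K$, the run agrees up to index $K$ with the comparison sequence of $(S_0,\dots,S_K)$. Hence no entry of any $X_K$ has modulus $\lambda$. It follows that, for every $k$, the set $S_k$ is the *unique* choice of $|S_k|$ largest entries of $X_k$ in modulus.

By Lemma 3.5, choose $K$ such that $|S_k|=|S_K|$ for all $k\ge K$. By induction on $k$, the entire run equals the comparison sequence of $w=(S_0,\dots,S_K)$, with $R_k=S_k$.

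Thresholding gives $q^w\le\lambda\le p^w$. Both inequalities are strict because $\lambda\notin\Lambda_1$. Thus the run has positive margin.

*Step 3: conclusions.* Let $\Lambda$ be the set of thresholds for which no run from $D_0$ following the rule has positive margin. Step 2 shows $\Lambda\subset\Lambda_1$.

If a run has margin $\delta>0$, induction on $k$ shows that it is the only run for each $\lambda'>0$ with $|\lambda'-\lambda|<\delta$. Its margin at $\lambda'$ is again positive. So $\Lambda$ is closed, and uniqueness and Part 1 follow.

Each term of the sum in (5) is at least $\lambda\delta$. Summing over $k$ gives Part 2, and Lemma 3.3 gives Part 3. Finally, no entry of $\bar D^\top Y$ has modulus $\lambda$, so Part 4 follows from Lemma 3.4. □

**Remark.** If $\lambda$ is drawn from any atomless distribution, however concentrated, the coefficients converge with probability one. This holds for every fixed image, initialization and rule, and for any treatment of the image boundary.

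## 4. Convergence of the filters and the synthesized image

### 4.1. Convergence analysis of the filters

**Theorem 4.1.** *Consider a run whose support is eventually equal to $S$, for instance a run of Theorem 3.6. Put $M_k=YC_k^\top$ and $M_*=YC_*^\top$.*

1. *The projection of the $i$-th column of $D_k$ onto $\operatorname{span}\{y_j:(i,j)\in S\}$ converges with finite length.*
2. *If $\inf_k\alpha_k\log(k+2)>0$, then $D_k$ converges with finite length.*
3. *For Algorithm 1, $D_kv$ converges for every $v$ in the row space of $M_*$. If $M_*$ is invertible, then $D_k$ converges with finite length. The same is true if, for large $k$, $\operatorname{rank}M_k=\operatorname{rank}M_*$ and $D_{k+1}$ is a minimizer nearest to $D_k$.*

*Whenever $D_k$ converges, the limit of $(C_k,D_k)$ is stationary. If also $\alpha_k\to0$, it minimizes $L$ in each block separately.*

**Proof.** For large $k$ and $(i,j)\in S$, the inner product of the $i$-th column of $D_k$ with $y_j$ is $C_k(i,j)$. So (6) gives Part 1.

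In Part 2, (4) gives $\|D_{k+1}-D_k\|\le\sqrt{\Delta_k/\alpha_k}$. By Lemma 3.2, the sum of these terms over $2^j\le k<2^{j+1}$ is $O(\sqrt j\,2^{-\gamma j})$, which is summable in $j$.

For Part 3, write $M_k=D_{k+1}H_k$ as in (3). Then $H_k\to H_*=(M_*^\top M_*)^{1/2}$, so $D_{k+1}H_*\to M_*$. This proves the first claim.

It remains to treat the case of constant rank and nearest minimizers, which includes the invertible case. For every $D\in O(n)$, expanding the squares gives

$$Q(C_k,D)-Q(C_k,D_{k+1})=\|(D-D_{k+1})H_k^{1/2}\|^2. \tag{7}$$

For large $k$, the non-zero eigenvalues of $H_k$ are at least some fixed $\sigma>0$. Write $G=D_{k+1}^\top D_k$ in blocks relative to $\operatorname{ran}H_k\oplus\ker H_k$. Taking $D=D_k$ in (7) gives

$$\|G_{11}-I\|^2+\|G_{21}\|^2\le\Delta_k/\sigma.$$

Since $G$ is orthogonal, $\|G_{12}\|=\|G_{21}\|$, and the singular values $s_i$ of $G_{22}$ lie in $[0,1]$. An orthogonal polar factor $R$ of $G_{22}$ therefore satisfies

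$$\|G_{22}-R\|^2=\sum_i(1-s_i)^2\le\sum_i(1-s_i^2)=\|G_{12}\|^2.$$

By (7), $D_{k+1}\operatorname{diag}(I,R)$ is also a minimizer, and its squared distance from $D_k$ is at most $3\Delta_k/\sigma$. The nearest minimizer $D_{k+1}$ obeys the same bound, so Lemma 3.2 gives finite length.

The final assertions follow from Lemma 3.4. □

### 4.2. All runs for almost every image

The set $\Lambda$ of Theorem 3.6 depends on the initialization and the rule. For Algorithm 1, we now remove this dependence for almost every image. Let $\mathcal E$ be the set of non-zero matrices in $\{0,\pm1\}^{n\times N}$, and let $\sigma_i$ denote singular values.

**Lemma 4.2.** *If a run of Algorithm 1 changes its support infinitely often, then*

$$\sum_{i=1}^n\epsilon_i\sigma_i(YE^\top)=q\lambda \tag{8}$$

*for some $E\in\mathcal E$, signs $\epsilon_i\in\{\pm1\}$ and an integer $q$ with $|q|\le nN$.*

**Proof.** Pass to a sub-sequence along which $S_k=S\ne S'=S_{k+1}$, $C_k\to C$ and $(C_{k+1},D_{k+1})\to(C',D)$. Put $X=D^\top Y$.

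Since $\Delta_k\to0$, (5) shows that $C=P_SX$ and that $|X(\nu)|=\lambda$ on $S\triangle S'$. Also $C'=P_{S'}X$. Hence $C'-C=\lambda E$ with $E\in\mathcal E$, and

$$\operatorname{tr}(XE^\top)=\lambda(|S'|-|S|).$$

The matrix $D$ minimizes $Q(C,\cdot)$ by passage to the limit in (2), and it minimizes $Q(C',\cdot)$ by Lemma 3.4. By (3), both $XC^\top$ and $XC'^\top$ are symmetric. So $XE^\top=D^\top YE^\top$ is symmetric, and its eigenvalues are the singular values of $YE^\top$ up to sign. Taking the trace gives (8). □

Now let $Y=\mathcal Pg$ consist of patches $y_j=(g(p_j+u))_{u\in\{0,\dots,m-1\}^2}$ of an image $g$. We assume that the corners $p_j\in\mathbb Z^2$ are distinct and that each patch lies inside the image. The patches may overlap. Up to a fixed pixel-wise normalization, the image synthesized at step $k$ is $\mathcal P^*(D_kC_k)$.

**Theorem 4.3.** *For such patches and Lebesgue-almost every image $g$, there is a finite set $\Lambda(g)$ with the following property. For $\lambda\notin\Lambda(g)$ and every run of Algorithm 1, with any initialization, tie-breaking and SVD choices:*

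1. *the support is eventually constant, and (6) holds;*
2. *every filter whose row in $C_*$ has at least $m^2$ non-zero entries converges;*
3. *the synthesized images $\mathcal P^*(D_kC_k)$ converge.*

*Moreover, each fixed $\lambda>0$ lies outside $\Lambda(g)$ for almost every $g$. So, for a fixed threshold, these conclusions hold with probability one for any image corrupted by i.i.d. Gaussian noise.*

**Proof.** Let $\Lambda(g)$ be the set of $\lambda>0$ satisfying some equation (8). Order $\mathbb Z^2$ lexicographically.

*Part 1.* For $E\in\mathcal E$, put

$$\pi_E(g,t)=\prod_{\epsilon\in\{\pm1\}^n}\Big(t-\sum_i\epsilon_i\sigma_i\big((\mathcal Pg)E^\top\big)\Big).$$

This expression is symmetric in the singular values and even in each of them. Hence it is a polynomial in $(g,t)$.

We claim that $\pi_E(\cdot,t)$ is not identically zero for any $t$. For $t\ne0$, take $g=0$. For $t=0$, let $E_j$ be the non-zero column of $E$ with the largest corner $p_j$, and let $g$ be the unit impulse at the largest pixel of that patch. No other patch with a non-zero column in $E$ contains this pixel. Thus $(\mathcal Pg)E^\top$ has rank one, and every factor of $\pi_E(g,0)$ equals $\pm\|E_j\|\ne0$.

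A non-zero polynomial vanishes only on a null set. Taking $t=0$ shows that, for almost every $g$, (8) forces $q\ne0$, so $\Lambda(g)$ is finite. Taking $t=q\lambda$ proves the assertion about fixed $\lambda$. Lemmas 4.2 and 3.3 give Part 1.

*Part 2.* Take any $n$ patches, and sort their corners and the offsets increasingly. In the matrix $[g(p_j+u_i)]_{i,j\le n}$, the variable $g(p_n+u_n)$ occurs only in the last diagonal entry. Its coefficient in the determinant is the leading minor of order $n-1$, which has the same form. By induction, the determinant is a non-zero polynomial. Hence, for almost every $g$, any $n=m^2$ patches span $\mathbb R^n$, and Theorem 4.1(1) applies.

*Part 3.* Fix $S$ and put $\Phi(g,C,D)=\|\mathcal Pg-DC\|^2$. Let $\Sigma$ be the semi-algebraic set of triples $(g,C,D)$ for which $(C,D)$ is a critical point of $\Phi(g,\cdot)$ on the manifold $V_S\times O(n)$. By Proposition 3.1(1), the set

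$$\Gamma=\{(g,\Phi(g,C,D)):(g,C,D)\in\Sigma\}$$

has finite fibers over $g$. By cell decomposition [7], almost every $g_0$ has a neighborhood over which $\Gamma$ is a finite union of disjoint continuous graphs.

Partition $\Sigma$ into finitely many smooth manifolds [7]. By Sard's theorem, almost every $g_0$ is also a regular value of the projection to $g$ from each of them. Fix $g_0$ with both properties for every $S$.

Each $(g_0,C,D)\in\Sigma$ then lies on a smooth local section $g\mapsto(g,C(g),D(g))\in\Sigma$. By criticality, $v(g)=\Phi(g,C(g),D(g))$ satisfies

$$\nabla v(g_0)=2\mathcal P^*(\mathcal Pg_0-DC).$$

Two such functions $v$ that agree at $g_0$ follow the same graph of $\Gamma$ nearby, so they have the same gradient. Thus the critical value determines $\mathcal P^*(DC)$.

By Lemma 3.4, all cluster points of a run with eventual support $S$ are critical, with the common value $L_*-\lambda^2|S|$. The bounded sequence $\mathcal P^*(D_kC_k)$ therefore has a single cluster point. □

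## 5. Examples and limitations

**Every non-zero $Y$ has a threshold with a divergent run.** Let $y_j$ be a patch of largest norm, put $\lambda=\|y_j\|$, and let $D\in O(n)$ have first column $y_j/\lambda$. Both $0$ and $\lambda e_1e_j^\top$ belong to $T_\lambda(D^\top Y)$, and $D$ is an optimal filter matrix for both. Alternating between them gives a run of Algorithm 1 with divergent coefficients. So the exceptional sets cannot be dropped for the algorithm as stated in [1].

**The margin can fail at infinitely many thresholds.** Let $Y$ have columns $(2,1)^\top$, $(2,-1)^\top$ and $(\frac32,0)^\top$. Let $D_0\in O(2)$ have first column $(\cos\phi_0,\sin\phi_0)^\top$, where $\phi_0=\arctan\frac1{10}$.

While the support is $\{(1,1),(1,2)\}$, Algorithm 1 multiplies the first filter by $\operatorname{diag}(8,2)$ and normalizes it, so $\tan\phi_k=4^{-k}/10$. The two retained entries exceed $1.8$, and the entries of the second row have modulus below $1.2$. The remaining entry, $\frac32\cos\phi_k$, increases strictly within $(1.49,1.5)$. The threshold $\lambda=\frac32\cos\phi_k$ therefore produces a tie at step $k$. Hence "countable" cannot be replaced by "finite" in Theorem 3.6(1).

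**The filters need a further condition.** If a row of $C_k$ is zero, the sign of the corresponding filter is free, and a selection rule may flip it at every step. In the extreme case $\lambda>\max_j\|y_j\|$, the sequence $C_k=0$, $D_k=(-1)^kI$ is a run.

Two questions are not settled here. We do not know whether the coefficients can diverge at an exceptional threshold when ties are always broken in the same way. Nor do we know whether nearest minimizers converge when the rank of $YC_k^\top$ drops in the limit. In addition, the results give no a priori bound on the iteration at which the support settles.
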